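# The Critical Input Weight of Constrained and Multi-model Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-constrained model predictive control (MPC) of a stable process is stable if the input weight is large enough. We determine how large the weight must be, in the worst case over stable linear models of any order with $H_\infty$ gain at most one. The cost is quadratic, zero is feasible, and no terminal ingredients are used. For one model, horizon $N$ and the same convex constraint at every stage, the critical weight is $(4/\pi^4)\ln^2N+O(\ln N)$. It has order $N^{1/4}$ for stage-dependent boxes and is asymptotic to $\sqrt N$ for general convex constraints. Static box and sector multipliers attain the last two rates, but do not improve on them when the bounds are constant. For a bank of $M$ models, each with its own state, constant constraints and arbitrary switching, the critical weight has order $\sqrt M\ln^2N$ for large $N\ge M^2$. The logarithmic upper bounds extend to observers and unstructured uncertainty. If the models instead share the state of a piecewise linear plant, no weight depending only on gain and horizon suffices.

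**Keywords:** model predictive control, multiple models, integral quadratic constraints, robust stability

## 1. Introduction

MPC of an open-loop stable process is often implemented with input constraints only, and without a terminal cost or set. Stability then rests on tuning. Heath and Wills (2005) proved that such a controller is robustly stable when its input weight is sufficiently high. The underlying analysis by integral quadratic constraints (IQCs) was refined with Zames–Falb multipliers (Heath and Wills, 2007) and with multipliers for box and staged constraints (Heath and Li, 2010).

Petsagkourakis, Heath and Theodoropoulos (2018) developed static multipliers for multi-model MPC and compared them by the smallest weight that each can certify. For their tubular reactor, this weight falls from $0.25$ with mode-dependent sector multipliers to $0.01$ with box multipliers. This suggests a question: *how large a weight is really needed, and how far from it are these multipliers?* Global stability of an individual MPC loop is undecidable in general (Löfberg, 2026). We therefore ask for the worst case given the gain, the horizon and the number of models.

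The closest quantitative result known to us is due to Köhler, Zeilinger and Grüne (2021, Remark 4). They give a weight that works for all horizons, in terms of a Lyapunov decay rate and a cost-controllability constant. Our bounds need no decay rate, and they show that no bound in terms of the gain alone can work for all horizons. Couthures, Bianchin and Hendrickx (2026) study worst cases of unconstrained finite-horizon optimal trajectories over norm-bounded state matrices. Shima, Kato and Bullo (2026) suggest that exploiting repetition across stages could reduce conservatism for regularized MPC. For hard constraints, we show that it reduces the worst-case weight from a power of $N$ to $\ln^2N$.

### 1.1 Contributions

The critical weight, defined in Section 3.2, behaves as follows for models of gain at most one.

| Constraints | Models | Critical weight | Upper bound obtained from |
|---|---|---|---|
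| General convex | $1$ | $\sqrt N+O(\ln^2N)$ | sector multiplier |
| Stage-dependent | $1$ | $\Theta(N^{1/4})$ | box multiplier |
| Same at every stage | $1$ | $\frac4{\pi^4}\ln^2N+O(\ln N)$ | a dynamic IQC |
| Same at every stage | $M\le\sqrt N$ | $\Theta(\sqrt M\ln^2N)$ | the same IQC |

The third row is the main result. Its lower bound already holds without constraints, so constant constraints cost nothing to leading order. Its upper bound comes from comparing the successive plans that the controller makes for the same future instant.

### 1.2 Assumptions

(i) The models are linear and stable, and regulation is to the origin. (ii) The input constraints are closed, convex and time-invariant, and zero is feasible. (iii) Each model propagates its own state. Section 7.4 shows that (iii) cannot be dropped.

### 1.3 Structure of the paper

Sections 2 and 3 give the notation and the control scheme. Section 4 constructs the IQC and Section 5 applies it to the controller. Section 6 contains the stability theorems, Section 7 the matching unstable loops, and Section 8 the conclusions.

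## 2. Notations

The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is the $\ell_2$ norm or an operator norm. The truncation of a signal after time $T$ is $u_T$. Signals are extended by zero to negative times, and $S$ is the unit delay on $\ell_2(\mathbb Z)$.

Transfer functions are written in the delay variable $z$, so stable ones are analytic on the closed unit disc. Integrals are over $z=e^{\mathrm i\theta}$ with measure $d\theta/2\pi$. Stages are numbered from $0$, $e_0$ is the first unit vector, and $\mathbf 1$ is the vector of ones. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3. Model predictive control

Consider models $(A_i,B_i,C_i)$, $i=1,\dots,M$, of any dimensions, with $A_i$ Schur and
$$G_i(z)=C_i(I-zA_i)^{-1}B_i=\sum_{n\ge0}g^i_nz^n,\qquad \|G_i\|_\infty\le1 .$$
Each has an observer, with $A_i-L_iC_i$ Schur:
$$\hat x_i(k+1)=A_i\hat x_i(k)+B_iu(k)+L_i\nu_i(k),\qquad \nu_i=y-C_i\hat x_i. \tag{1}$$
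Let $p^i=(C_iA_i^{j+1}\hat x_i)_{0\le j<N}$ be the free response. Let $\Gamma_i=(g^i_{j-l})_{0\le j,l<N}$ be the lower triangular Toeplitz matrix of $G_i$, so that $\|\Gamma_i\|\le1$. For a weight $r>0$, a switching sequence $i(k)$ and a disturbance $d$, the controller is
$$U^i(k)=\arg\min_{U\in\mathbb U_i}\ |p^i(k)+\Gamma_iU|^2+r|U|^2,\qquad u(k)=U_0^{i(k)}(k)+d(k). \tag{2}$$
We omit $i$ when one model is considered.

A closed convex set $\mathbb U\ni0$ is called *general*. It is *staged* if $\mathbb U=\mathcal U_0\times\dots\times\mathcal U_{N-1}$, and *uniform* if moreover all factors equal one set $\mathcal U$. Boxes are staged, and constant actuator bounds are uniform.

With $H=rI+\Gamma^\top\Gamma$ and $f=-\Gamma^\top p$, the minimizer satisfies
$$(HU-f)^\top(U'-U)\ge0\qquad\text{for all }U'\in\mathbb U. \tag{3}$$
Adding these inequalities for the minimizers $U,U'$ belonging to $(p,r)$ and $(p',r')$ gives
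$$r|U-U'|\le|p-p'|+|r-r'|\,|U'|,\qquad\text{and in particular } |U|\le|p|/r. \tag{4}$$

### 3.1 Output feedback and uncertainty

The process may be nonlinear. We assume that $y=SG_iu+\Delta_i(u)+e$ for every $i$, where $e$ is a disturbance and $\Delta_i$ is causal with $\ell_2$ gain at most $b$. Put
$$\Omega_i=C_i(I-zA_i)^{-1}L_i,\qquad \Sigma_i=I-zC_i\big(I-z(A_i-L_iC_i)\big)^{-1}L_i,$$
and $\sigma=\max_i\|\Omega_i\|_\infty\|\Sigma_i\|_\infty$. From a zero initial state, $\nu_i=\Sigma_i(\Delta_i(u)+e)$. Hence
$$\|\Omega_i\|_\infty\|(\nu_i)_T\|\le\sigma\,(b\|u_T\|+\|e_T\|). \tag{5}$$

The loop is *stable* if, for some $c$,
$$\|u\|\le c\,(\|d\|+\|e\|+|\hat x(0)|)$$
for all $d,e\in\ell_2$, all initial states and all switching sequences.

It suffices to consider $\hat x(0)=0$. Indeed, for given $u$ and $y$, an initial state adds $(A_i-L_iC_i)^k\hat x_i(0)$ to $\hat x_i(k)$. By (4), its effect can be absorbed in $d$.

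### 3.2 The critical weight

The *nominal* loop has $L_i=0$, so that $\sigma=0$ and the $\hat x_i$ are the exact model states. It includes state feedback of a piecewise linear plant with common $(A,B)$ and switching $C_i$.

The *critical weight* $r_{\rm uni}(N,M)$ is the infimum of all $\bar r$ such that the nominal loop is stable for every $r>\bar r$, every choice of $M$ models as above, and all uniform constraints. We define $r_{\rm stg}(N)$ and $r_{\rm gen}(N)$ in the same way for one model with staged or general constraints. For a gain bound $\gamma$ in place of $1$, these weights are multiplied by $\gamma^2$.

## 4. Integral quadratic constraints

Let $X=(X_j)_{j\in\mathbb Z}$ be a square-summable sequence in a Hilbert space, and let $\hat X(z)=\sum_jX_jz^j$. Later $j$ will be the stage and each $X_j$ a whole signal. Set
$$\lambda=1-\frac1N,\qquad \zeta=1-\lambda z,\qquad w=|\zeta|,\qquad \|X\|_w^2=\int w\,\|\hat X\|^2 .$$
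Note that $1/N\le w\le2$. The norm $\|\cdot\|_{1/w}$ is defined likewise. The operators $P_{\ge m}$ and $P_{<m}$ keep the indicated stages and set the others to zero. We use the constants
$$t=\frac{\pi^2}{2(\pi+\ln 2N)},\qquad \kappa=\frac{\cosh t}{\sin t},\qquad \eta=\sqrt{1+\frac{\ln N}\pi},$$
$$\kappa'=\sqrt{\kappa^2+2\eta+3\eta^2},\qquad \mu=\eta(\eta+1),\qquad \alpha=\mu(\kappa+1),\qquad R_N=\kappa\kappa'+\mu .$$
Since $\kappa=\frac2{\pi^2}\ln N+O(1)$ and $0\le\kappa\kappa'-\kappa^2\le\eta+\frac32\eta^2$,
$$R_N=\frac4{\pi^4}\ln^2N+O(\ln N),\qquad \alpha=O(\ln^2N). \tag{6}$$

The first lemma is the IQC. It is an instance of the contraction principle for Dirichlet forms (Beurling and Deny, 1959), and is related to the IQCs for repeated nonlinearities of D'Amato et al. (2001).

**Lemma 1.** *If $\Pi$ is $1$-Lipschitz and $\Pi(0)=0$, then $\|(\Pi X_j)_j\|_w\le\|X\|_w$.*

*Proof.* Expand $w=(1+\lambda^2-2\lambda\cos\theta)^{1/2}$ in powers of $\cos\theta$. All coefficients except the constant one are nonpositive, and powers of $\cos\theta$ have nonnegative Fourier coefficients. Since $w=1/N$ at $z=1$, it follows that $w=1/N+\sum_{n\ge1}c_n|1-z^n|^2$ with summable $c_n\ge0$. Thus
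$$\|X\|_w^2=\frac1N\sum_j\|X_j\|^2+\sum_{n\ge1}c_n\sum_j\|X_j-X_{j-n}\|^2,$$
and $\Pi$ increases none of the terms. ∎

The next proof uses the method of Helson and Szegő (1960), with an explicit analytic approximation of $w$.

**Lemma 2.** *For every $m$, the operators $P_{\ge m}$ and $P_{<m}$ have norm at most $\kappa$, both for $\|\cdot\|_w$ and for $\|\cdot\|_{1/w}$.*

*Proof.* Put $a=t/\pi$ and $\varphi=\arg\zeta\in(-\pi/2,\pi/2)$, and write
$$\xi=\frac\pi4-a\log\big(\zeta\sqrt{N/2}\big)=x-\mathrm ia\varphi .$$
On the closed disc, $|2x-\pi/2|\le a\ln2N=\pi/2-t$. Therefore $\tan\xi$ is analytic there and $\sin2x\ge\sin t$. Also $2a|\varphi|\le t$ and $\sinh(2a|\varphi|)\ge(2|\varphi|/\pi)\sin t$. The formula for the tangent of a complex number gives
$$\frac{2\operatorname{Re}(e^{\mathrm i\varphi}\tan\xi)}{1+|\tan\xi|^2}
=\frac{\cos\varphi\sin2x+\sin\varphi\sinh2a\varphi}{\cosh2a\varphi}
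\ge\frac1\kappa\Big(\cos\varphi+\frac{2\varphi}\pi\sin\varphi\Big)\ge\frac1\kappa .$$
The last step is the convexity bound $\tan(|\varphi|/2)\le2|\varphi|/\pi$. Hence the analytic function $\psi=\kappa^{-1}\zeta\tan\xi$ satisfies
$$|1-\psi/w|^2\le1-\kappa^{-2}=:\rho^2 .$$

Let $X^+=P_{\ge m}X$ and $X^-=P_{<m}X$. Since $\psi\hat X^+$ is orthogonal to $\hat X^-$ in the unweighted inner product,
$$|\langle X^+,X^-\rangle_w|=\Big|\int\langle(w-\psi)\hat X^+,\hat X^-\rangle\Big|\le\rho\|X^+\|_w\|X^-\|_w .$$
Completing the square gives $\|X\|_w^2\ge(1-\rho^2)\|X^\pm\|_w^2$. The statement for $1/w$ follows by duality, because the projections are self-adjoint for the unweighted pairing. ∎

Define a scalar window by $\chi_j=0$ for $j<0$, $\chi_j=1$ for $0\le j<N$, and $\chi_j=\lambda^{j-N+1}$ for $j\ge N$.

**Lemma 3.** *We have*
$$\|X_0\|\le\eta\|X\|_w,\qquad \|\chi\|_w\le\eta+1,\qquad \|P_{\ge0}X-\chi X_0\|_w\le\kappa'\|X\|_w .$$

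*Proof.* Parseval's identity for $\zeta^{-1/2}$ gives
$$\int\frac1w=\sum_{n\ge0}\binom{2n}n^2\frac{\lambda^{2n}}{16^n}\le1+\sum_{n\ge1}\frac{\lambda^{2n}}{\pi n}\le\eta^2 .$$
The first inequality follows by Cauchy–Schwarz.

Write $\chi=\chi'+\chi''$, where $\hat\chi'=1/\zeta$. Then $\zeta\hat\chi''=N^{-1}\sum_{j=1}^{N-1}z^j$ has $L_2$ norm at most $N^{-1/2}$. Consequently $\|\chi'\|_w\le\eta$ and $\|\chi''\|_w\le1$, which proves the second inequality.

Finally, let $\|X\|_w=1$ and $Z=P_{\ge0}X-\chi'X_0$. Comparing coefficients gives $\zeta\hat Z=P_{\ge1}(\zeta\hat X)$. Lemma 2 for the weight $1/w$ yields $\|Z\|_w\le\kappa$. Moreover $\|Z\|\le\sqrt N(1+\eta)$, so
$$|\langle Z,\chi''X_0\rangle_w|\le\|Z\|\,N^{-1/2}\,\|X_0\|\le\eta(1+\eta).$$
Thus $\|Z-\chi''X_0\|_w^2\le\kappa^2+2\eta(1+\eta)+\eta^2=\kappa'^2$. ∎

## 5. Multipliers for model predictive control

Fix one model with zero initial state, and regard $u,\nu\in\ell_2$ as free inputs of its state equation. Let $v=U_0$ be the resulting signal of first moves. By (4), $U\in\ell_2$.

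Put $V_j=S^jU_j$ for $0\le j<N$, and $V_j=0$ otherwise. Thus $V_j(k)$ is the input planned *for* time $k$, $j$ steps earlier. On sequences of signals define
$$(\mathcal GX)_j=\sum_{n\ge0}g_nS^nX_{j-n},\qquad (\mathcal G^*Y)_j=\sum_{n\ge0}g_n^\top S^{-n}Y_{j+n}.$$
These operators multiply the transform by $G(zS)$ and by its adjoint. As $S$ is unitary, both have norm at most $1$, with or without the weight $w$. Define $\mathcal O$ from $\Omega$ in the same way, and write $\omega=\|\Omega\|_\infty$.

Solving (1) gives
$$S^jp_j=Gu+\Omega\nu-\big(\mathcal G(\chi u)+\mathcal O(\chi\nu)\big)_j,\qquad 0\le j<N. \tag{7}$$
With the reflected window $\check\chi_j=\chi_{N-1-j}$, set
$$Y=\check\chi\,(Gu+\Omega\nu)+P_{<N}\big(\mathcal G(V-\chi u)-\mathcal O(\chi\nu)\big). \tag{8}$$
Then $Y_j=S^j(p+\Gamma U)_j$ for $0\le j<N$, and $Y_j=0$ for $j\ge N$. Hence
$$(\mathcal G^*Y)_j=S^j\big(\Gamma^\top(p+\Gamma U)\big)_j,\qquad 0\le j<N. \tag{9}$$
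These identities do not use the optimality of $U$.

### 5.1 Uniform constraints

**Lemma 4.** *For uniform constraints,*
$$(r-\kappa^2)\|v\|\le\alpha\,(\|u\|+\omega\|\nu\|), \tag{10}$$
$$(r-\kappa\kappa')\|v\|\le\mu\|u\|+\mu\kappa\|u-v\|+\alpha\omega\|\nu\|. \tag{11}$$

*Proof.* Let $\Pi$ be the Euclidean projection onto $\mathcal U$, applied at each time. Define
$$X_j=\Pi\big(-r^{-1}(\mathcal G^*Y)_j\big)\qquad\text{for all }j\in\mathbb Z.$$
Condition (3) says that $U_j=\Pi\big(-r^{-1}(\Gamma^\top(p+\Gamma U))_j\big)$. By (9), $X_j=V_j$ for $0\le j<N$, and in particular $X_0=v$.

Since $\mathcal G$ is causal in $j$, we may replace $V$ by $P_{\ge0}X$ in (8). Lemmas 1–3 give
$$r\|X\|_w\le\|Y\|_w\le(\eta+1)\|u\|+(\eta+1)(\kappa+1)\omega\|\nu\|+\kappa\|P_{\ge0}X-\chi u\|_w .$$
The last norm is bounded by each of
$$\kappa\|X\|_w+(\eta+1)\|u\|\qquad\text{and}\qquad \kappa'\|X\|_w+(\eta+1)\|u-v\|.$$
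Substitute these in turn and use $\|v\|\le\eta\|X\|_w$. If the coefficient on the left of (10) or (11) is negative, that inequality is trivial. ∎

### 5.2 Sector and box multipliers

Let $K=\operatorname{diag}(I,\tau I,\dots,\tau I)$ with $0<\tau\le1$. Condition (3) implies
$$U^\top K(HU-f)\le0, \tag{12}$$
for general constraints if $\tau=1$, and for staged constraints with any $\tau$. These are instances of the sector and box multipliers of Heath and Li (2010) and Petsagkourakis et al. (2018).

**Lemma 5.** *If $\nu=0$, then $\|f\|\le2\sqrt N\|u\|$ and $\|f_0\|\le\alpha\|u\|$.*

*Proof.* In (7), $\chi$ may be replaced by the indicator of $[0,N)$. Hence $\|f\|\le\|p\|\le2\sqrt N\|u\|$. Taking $U=0$ in (8) and (9) gives
$$\|f_0\|\le\eta\|Y\|_w\le\eta(\eta+1)(\kappa+1)\|u\|. \qquad ∎$$

## 6. Stability analysis

### 6.1 Uniform constraints

**Theorem 6.** *Consider the uncertain output-feedback loop of Section 3 with uniform constraints.*

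*(a) For any $M$, it is stable if $r>\kappa^2+\sqrt M\,\alpha(1+\sigma b)$.*

*(b) For $M=1$, it is stable if $r>R_N+\alpha\sigma b$.*

*Proof.* (a) Whatever the switching, $|u(k)-d(k)|^2\le\sum_i|U_0^i(k)|^2$. Apply (10) to $u_T$ and $(\nu_i)_T$. By causality and (5),
$$(r-\kappa^2)\|(u-d)_T\|\le\sqrt M\,\alpha\big((1+\sigma b)\|u_T\|+\sigma\|e_T\|\big).$$
This gives the required bound on $\|u_T\|$, uniformly in $T$.

(b) Truncation does not preserve the relation $u-v=d$. We therefore use a homotopy in $r$, in the manner of Megretski and Rantzer (1997).

Fix $r_0>R_N+\alpha\sigma b$. For $r\ge r_0$, consider a trajectory with $u,d,e\in\ell_2$. By (5) and (11),
$$(r_0-\kappa\kappa')\|u-d\|\le(\mu+\alpha\sigma b)\|u\|+\mu\kappa\|d\|+\alpha\sigma\|e\|.$$
Thus $\|u\|\le c(\|d\|+\|e\|)$ with $c$ independent of $r$.

Call $r\ge r_0$ *good* if $d,e\in\ell_2$ always implies $u\in\ell_2$. For good $r$, causality gives
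$$\|u_T\|\le c(\|d_T\|+\|e_T\|)\quad\text{for arbitrary }d,e. \tag{13}$$
All large $r$ are good by (a).

By (1) and (5), $\|p_T\|\le c_1(\|u_T\|+\|e_T\|)$ with $c_1$ independent of $r$. By (4), a trajectory for a weight $r'\ge r_0$ is also a trajectory for $r$, with a disturbance $d'$ satisfying
$$\|(d'-d)_T\|\le|r-r'|\,r_0^{-2}c_1(\|u_T\|+\|e_T\|).$$
If $r$ is good and $|r-r'|\le r_0^2/(2cc_1)$, then (13) shows that $r'$ is good. Finitely many such steps reach $r_0$. ∎

For example, $R_{100}<13$ and $R_{10^6}<31$.

Suppose only the first $N_{\rm in}$ moves are free and the rest are zero. Then $V$ is replaced by $P_{\ge0}X-P_{\ge N_{\rm in}}X$ in the proof of Lemma 4, and Theorem 6 holds with $\kappa^2$ added to both thresholds.

### 6.2 General and staged constraints

**Theorem 7.** *The nominal loop with one model is stable if $r>\alpha+\sqrt N$ for general constraints, and if $r>\alpha+N^{1/4}$ for staged constraints.*

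*Proof.* Write $U=(v,W)$, so that $KU=\tau U+(1-\tau)(v,0)$. Since $\|\Gamma^\top\Gamma-\frac12I\|\le\frac12$, the off-diagonal block of $\Gamma^\top\Gamma$ has norm at most $\frac12$. Hence
$$U^\top K\Gamma^\top\Gamma U\ge-\tfrac{1-\tau}2|v||W|.$$
Sum (12) up to time $T$ and use Lemma 5:
$$r\|v_T\|^2+\tau r\|W_T\|^2-\tfrac{1-\tau}2\|v_T\|\|W_T\|\le\big(\alpha\|v_T\|+2\tau\sqrt N\|W_T\|\big)\big(\|v_T\|+\|d\|\big).$$
This bounds $\|U_T\|$ by a fixed multiple of $\|d\|$ whenever
$$4\tau r(r-\alpha)>\big(\tfrac{1-\tau}2+2\tau\sqrt N\big)^2 .$$
For $\tau=1$ the condition is $r(r-\alpha)>N$. For $\tau=1/(4\sqrt N)$ it follows from $r(r-\alpha)>\sqrt N$. ∎

## 7. Applications: the critical weights

### 7.1 Construction of the models

Fejér's classical polynomials are bounded but have partial sums of logarithmic size. We use such coefficients as the angles of a lossless lattice filter. The matrix product below is an $SU(2)$ nonlinear Fourier series, and its algebra is standard (Alexis, Mnatsakanyan and Thiele, 2023).

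**Lemma 8.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $n\ge1$, $0<\epsilon\le\epsilon_0$ and $\beta_l=\epsilon\big(\frac1l-\frac1{n+1}\big)$ for $1\le l\le n$. Then there is a real, stable, rational scalar function $\Phi$ with*
$$\Phi(1)=0,\qquad\|\Phi\|_\infty\le\pi\epsilon+C\epsilon^2 .$$
*For its $n\times n$ Toeplitz matrix $\Gamma$, there is $\mathbf a\in\mathbb R^n$ with*
$$(I+\Gamma^\top\Gamma)\mathbf a\in\mathbb Re_0,\qquad \mathbf a_0=\prod_l\cos\beta_l,\qquad \mathbf 1^\top\mathbf a=\cos\sum_l\beta_l .$$

*Proof.* Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $D=\operatorname{diag}(1,z)$. Define
$$W_0=I,\qquad W_l=e^{-\beta_lJ}DW_{l-1}De^{\beta_lJ}.$$
Let $(P,Q)$ be the first row of $W_n$ and put $\Phi=Q/P$. Since $W_n(1)=I$, we have $\Phi(1)=0$.

*The gain.* Fix $0<|\theta|\le\pi$. Write $W_l=D^l(I+E_l)D^l$ and $J_l=D^lJD^{-l}$. Then
$$I+E_l=e^{-\beta_lJ_{-l}}(I+E_{l-1})e^{\beta_lJ_l},\qquad J_l-J_{-l}=-2\mathrm i\sin(l\theta)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
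The three factors in the recursion are unitary, and $\beta_l\le\epsilon/l$. Hence
$$\|E_l-E_{l-1}\|\le\frac{2\epsilon}l,\qquad \|E_l\|\le\sum_{j\le l}\beta_j\|J_j-J_{-j}\|\le2\epsilon l|\theta| .$$
Expanding the exponentials and summing gives
$$E_n=\sum_l\beta_l(J_l-J_{-l})+\sum_l\beta_l(E_{l-1}J_l-J_{-l}E_{l-1})+O(\epsilon^2). \tag{14}$$

We claim that the second sum is $O(\epsilon^2)$. Let $m=\min(n,\lfloor1/|\theta|\rfloor)$. The terms with $l\le m$ contribute at most $4\epsilon^2$. If $m<n$, put $F_l=\sum_{l<j\le n}\beta_jJ_j$. The $\beta_j$ decrease, so Abel's inequality gives $\|F_l\|\le\pi\epsilon/((l+1)|\theta|)$. Since $(m+1)|\theta|>1$, the expression
$$\sum_{l>m}\beta_lE_{l-1}J_l=E_mF_m+\sum_{l>m}(E_l-E_{l-1})F_l$$
has norm at most $4\pi\epsilon^2$. The terms $J_{-l}E_{l-1}$ are treated identically, which proves the claim.

The sum $\sum_l\beta_l\sin l\theta$ is $\epsilon$ times a Fejér mean of the sawtooth $\sum_{l\ge1}\sin(l\theta)/l$. Its modulus is therefore at most $\pi\epsilon/2$. By (14), $P=1+O(\epsilon^2)$ and $|Q|\le\pi\epsilon+O(\epsilon^2)$ on the circle, and hence on the disc. For small $\epsilon_0$, this proves stability and the gain bound.

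*The vector.* The matrix $\Lambda=e^{\beta_1J}De^{\beta_2J}\cdots De^{\beta_nJ}$ is a real polynomial of degree at most $n-1$. It is unitary on the circle and has determinant $z^{n-1}$. Thus
$$\Lambda=\begin{pmatrix}\mathbf a&\mathbf b\\-\tilde{\mathbf b}&\tilde{\mathbf a}\end{pmatrix},\qquad \tilde{\mathbf a}(z)=z^{n-1}\mathbf a(1/z),\qquad \tilde{\mathbf b}(z)=z^{n-1}\mathbf b(1/z).$$
By construction, $W_n=W'D\Lambda$ for a polynomial matrix $W'$. Multiply on the right by the adjugate of $\Lambda$ and divide the first row by $P$. As $z\to0$, this gives
$$\tilde{\mathbf a}+\Phi\tilde{\mathbf b}=O(z^{n-1}),\qquad \Phi\mathbf a-\mathbf b=O(z^n).$$
Identify polynomials with their coefficient vectors. The second relation says that $\mathbf b=\Gamma\mathbf a$. The first says that $(\mathbf a+\Gamma^\top\mathbf b)_j=0$ for $1\le j<n$. Evaluating $\Lambda$ at $z=0$ and $z=1$ gives the remaining identities. ∎

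### 7.2 Uniform constraints

**Theorem 9.** *For one model,*
$$r_{\rm uni}(N,1)=\frac4{\pi^4}\ln^2N+O(\ln N).$$
*There is an absolute constant $N_0$ such that*
$$r_{\rm uni}(N,M)=\Theta(\sqrt M\ln^2N)\qquad\text{for }N\ge\max(N_0,M^2).$$
*The lower bounds hold with $M$ inputs and one output, either without constraints or with any constraints having zero in their interior.*

*Proof.* The upper bounds follow from Theorem 6 and (6). For the lower bounds we construct a nonzero periodic orbit, and normalize the gain at the end.

Put
$$n=\lceil N/M\rceil,\qquad q=\frac1{1+\sqrt M},\qquad r=1+(M-1)q^2=\frac{2\sqrt M}{1+\sqrt M}.$$
Index models and input channels modulo $M$. With $\Phi$ from Lemma 8, let
$$G_iu=\Phi(S^M)s_i,\qquad s_i(k)=u_i(k)+q\sum_{l=1}^{M-1}u_{i-l}(k-l).$$
Then $\|G_i\|_\infty=\sqrt r\,\|\Phi\|_\infty$. Take $i(k)=k \bmod M$. Let $u(k)$ be the unit vector of channel $k \bmod M$, with every model in its periodic state. Then $s_i(k)=\sqrt M$ if $k\equiv i$, and every term of $s_i(k)$ vanishes otherwise.

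Consider problem (2) at a time $k\equiv i$. Each planned scalar input enters exactly one value $s_i(k+j)$, so the problem splits according to $j \bmod M$. The parts with $j\not\equiv0$ have zero data and zero minimizers. In particular, the first move vanishes in every channel other than $i$.

In the remaining part, put $\mathbf s_j=s_i(k+jM)$ for $0\le j<n$. For $j\ge1$, all $M$ inputs forming $\mathbf s_j$ are free, and their least cost is $r\mathbf s_j^2/(1+(M-1)q^2)=\mathbf s_j^2$. Inputs that enter only after the horizon are zero at the optimum. The problem becomes the minimization of
$$|\Gamma(\mathbf s-\sqrt M\,\mathbf 1)|^2+r(\mathbf s_0-\sqrt M+1)^2+\sum_{j\ge1}\mathbf s_j^2,$$
with $\Gamma$ as in Lemma 8. The controller reproduces the periodic input exactly when the minimizer has $\mathbf s_0=\sqrt M$.

Fix $\mathbf s_0=\sqrt M$ and minimize over the other entries. Half the gradient is then a multiple of $e_0$, and it equals
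$$(I+\Gamma^\top\Gamma)(\mathbf s-\sqrt M\,\mathbf 1)+\sqrt M\,\mathbf 1+(r-\sqrt M)e_0 .$$
Its inner product with $\mathbf a$ is $\sqrt M\,\mathbf 1^\top\mathbf a+(r-\sqrt M)\mathbf a_0$. Since $\mathbf a_0\ne0$, the gradient vanishes if
$$\frac{\cos(\epsilon h)}{\prod_l\cos\beta_l}=1-\frac2{1+\sqrt M},\qquad\text{where } h=\sum_{l=2}^{n+1}\frac1l=\ln n+O(1). \tag{15}$$

Let $\vartheta=\min(\pi/2,\,3M^{-1/4})$, and let $n$ be so large that $h\ge4$ and $\vartheta/h\le\epsilon_0$. The left side of (15) equals $1$ at $\epsilon=0$. At $\epsilon=\vartheta/h$ it equals $0$ if $\vartheta=\pi/2$. Otherwise, since $\prod_l\cos\beta_l\ge1-\epsilon^2$, it is at most
$$\frac{1-0.4\,\vartheta^2}{1-\vartheta^2/16}\le1-\frac{\vartheta^2}3=1-\frac3{\sqrt M}.$$
In both cases (15) has a root $\epsilon\in(0,\vartheta/h]$.

Now divide the outputs by $\sqrt r\,(\pi\epsilon+C\epsilon^2)$. The models then have gain at most one, and the same orbit occurs for the weight $(\pi\epsilon+C\epsilon^2)^{-2}$.

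For $M=1$ we have $n=N$ and $\epsilon\le\pi/(2h)$, so this weight is at least $\frac4{\pi^4}\ln^2N-O(\ln N)$. For $N\ge M^2$ we have $n\ge\sqrt N$, so it is at least a constant times $\sqrt M\ln^2N$. Finally, the orbit can be scaled down until no constraint is active. ∎

### 7.3 General and staged constraints

**Theorem 10.** *We have $\sqrt N\le r_{\rm gen}(N)\le\sqrt N+\alpha$ for all $N$, and $r_{\rm stg}(N)=\Theta(N^{1/4})$ as $N\to\infty$. The lower bounds hold for scalar input and output, with one linear inequality and with a box, respectively.*

*Proof.* Theorem 7 gives the upper bounds. For the lower bounds we construct equilibria with $u\equiv1$, at which $p_j=\sum_{l>j}g_l$.

*General constraints.* Let $0<r<\sqrt N$ and take the all-pass model $G=(s-z)/(1-sz)$ with $0<s<1$. As $s\to1$, we have $\Gamma\to I$ and $f\to2\cdot\mathbf 1$. Put
$$U^\star=\frac{\sqrt N e_0+\mathbf 1}{\sqrt N+1},\qquad \ell=f-HU^\star .$$
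Then $U_0^\star=1$ and
$$\ell^\top U^\star\longrightarrow2\sqrt N\Big(1-\frac{1+r}{1+\sqrt N}\Big)>0 .$$
For $s$ near $1$, the half-space $\ell^\top U\le\ell^\top U^\star$ therefore contains zero. By (3), $U^\star$ is optimal on it, which gives the equilibrium.

*Boxes.* Rudin (1959, Theorem I) provides signs $\varepsilon_l=\pm1$ with $|\sum_{l=1}^m\varepsilon_lz^l|\le5\sqrt m$ for all $m$ and $|z|=1$. Let $n=\lfloor N/2\rfloor$. Changing all signs if necessary, assume that at least half of the first $n$ are negative. Take
$$G=1+\sum_{l=1}^n\frac{\varepsilon_l}{5\sqrt n}z^{N-l}-3z^N,\qquad r=(n/25)^{1/4}-3,$$
with $N$ so large that $r\ge3$. Then $\|G\|_\infty\le5$.

Let $\mathcal I=\{N-n,\dots,N-1\}$ and $\mathcal J=\{j\in\mathcal I:g_j<0\}$. For $j\in\mathcal I$ put $s_j=\sum_{l=j}^{N-1}g_l\in[-1,1]$, so that $p_j+g_j=s_j-3$. Impose $|U_j|\le1$ on $\mathcal J\cup\{0\}$ and $U_j=0$ elsewhere. The point with
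$$U_0=1,\qquad U_j=\frac{3-s_j}{1+r}\quad(j\in\mathcal J)$$
is feasible and satisfies $(HU-f)_j=0$ on $\mathcal J$. Also $p_0\le-2$, $|\sum_{\mathcal I}g_j|\le1$, and
$$\sum_{\mathcal I}g_js_j=\tfrac12\Big(\sum_{\mathcal I}g_j\Big)^2+\tfrac12\sum_{\mathcal I}g_j^2\le1 .$$
Therefore
$$(HU-f)_0=r+1+p_0+\sum_{\mathcal I}g_j(s_j-3)+\sum_{\mathcal J}g_jU_j\le r+3-\frac{\sqrt n}{5(1+r)}<0 .$$
The point is optimal by (3). Normalizing the gain gives $r_{\rm stg}(N)\ge r/25$. ∎

Theorem 10 also limits the static multipliers. The linear matrix inequalities of Petsagkourakis et al. (2018) do not contain the constraint bounds. A successful sector test certifies every admissible polyhedron, and a successful box test certifies every box. These tests must therefore fail on the respective models above, even when the actual constraint is $|U_j|\le1$ at every stage. In the worst case they require weights of order at least $\sqrt N$ and $N^{1/4}$, although every $r>R_N$ is stabilizing.

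### 7.4 Piecewise linear models with a shared state

**Proposition 11.** *For every $r>0$ there is a two-mode piecewise linear plant of order four with the following properties. Under arbitrary switching it is exponentially stable and has $\ell_2$ gain at most one. Under output-dependent switching, state-feedback MPC that predicts with the current mode has a nonzero periodic orbit for every $N\ge2$. This holds for any constraints having zero in their interior.*

*Proof.* Let $0<\epsilon<1$ and $c=\sqrt{1-\epsilon^2}$. Mode 1, used when $y\ge0$, is
$$x_1^+=0,\qquad x_2^+=-cx_1-\epsilon u,\qquad x_3^+=u,\qquad y^+=\tfrac12(x_2+x_3).$$
Mode 2 is obtained by exchanging $x_1$ and $x_2$. In both modes, the storage function $V=y^2+\frac12(x_1^2+x_2^2+x_3^2)$ satisfies $V^+-V\le u^2-y^2$. With $u=0$, the pair $(x_1,x_2)$ contracts by the factor $c$. This proves the open-loop claims.

With mode 1 frozen, $U_0$ affects only the second predicted output, $\frac12((1-\epsilon)U_0-cx_1)$, and no other move affects that output. Hence the unconstrained first move is
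$$U_0=hx_1,\qquad h=\frac{c(1-\epsilon)}{4r+(1-\epsilon)^2}.$$
The quantity $c+\epsilon h$ exceeds $1$ for small $\epsilon$ and tends to $0$ as $\epsilon\to1$. Choose $\epsilon$ so that it equals $1$. The closed loop then alternates between the states $(1,0,-h,h/2)$ and $(0,-1,h,-h/2)$. Scaling down makes the constraints inactive. ∎

## 8. Conclusions and Future work

For stable models of unit gain, the worst-case input weight depends strongly on how the constraints vary along the horizon. Sector and box multipliers have the optimal order on the constraint classes for which they are valid. Constant constraints need only $(4/\pi^4+o(1))\ln^2N$. For large $N\ge M^2$, arbitrary switching in a bank of $M$ models costs a factor of order $\sqrt M$. With a shared state and switching dynamics, the gain and horizon do not determine any safe weight.

The leading constants for staged constraints and for $M>1$ are not determined here. The construction in Theorem 9 uses models whose order may grow with $N$, and the critical weight for a prescribed order remains open.
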